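# Sharp rates for nonlinear filtering of reflecting diffusions in unknown environments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary reflecting diffusion on a cube moves in an unknown continuous potential. It is observed at equally spaced times through a known bi-Lipschitz sensor in Gaussian noise. Put $r_n=\ln\ln n/\ln n$. From $n$ observations we construct an approximate filter which converges to the optimal filter almost surely, in total variation and uniformly in time. For a $\beta$-Hölder potential, with $\beta$ below a prescribed bound, both the potential and the filter are recovered at the rate $r_n^\beta$. For test functions of smoothness $\gamma$, the pathwise average squared error is $O(r_n^{2(\beta+\gamma)})$. These rates are minimax in every dimension when the diffusion matrix is constant and diagonal and the sensor is polynomial. In dimension one, with constant diffusivity, an affine sensor and integer $\beta$, we also find the exact asymptotic minimax constant for the potential.

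**Keywords and phrases:** Nonlinear filtering, reflecting diffusion, random environment, minimax rate, method of moments, Favard constant.

**AMS subject classification (2020):** Primary, 60G35; Secondary, 62M20, 62G20.

## 1 Introduction

We consider the problem of tracking a diffusion through a medium which must itself be learned from the tracking data. Let $D=(0,1)^d$. The signal $X_t$ is the diffusion on $\overline D$ with conormal reflection and formal generator
$$\tfrac12 e^{W}\operatorname{div}(e^{-W}a\nabla\,\cdot\,).\tag{1.1}$$
Here $W$ is an unknown continuous function, for instance one outcome of a Brownian sheet. The observations are
$$Y_j=h(X_{t_j})+V_j,\qquad t_j=j\varepsilon,\tag{1.2}$$
where the $V_j$ are i.i.d. $N(0,\sigma_2)$ and independent of $X$. The objects $a,h,\sigma_2,\varepsilon$ are known.

This model is due to Kouritzin, Sun and Xiong (2004). Assuming that $W$ and the Jacobian of $h$ are periodic, they obtained an estimator of $W$ which converges uniformly, in probability. Their second theorem states that the squared error of the resulting filter, averaged over $N_n\gg n$ steps, tends to zero in probability. It rests on the occupation measure method of Budhiraja and Kushner (1999). Neither theorem has a rate.

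Quantitative results exist for related models. Atar and Zeitouni (1997) and Le Gland and Oudjane (2004) used Hilbert's projective metric for the stability and uniform approximation of filters, and we use their method. De Castro, Gassiat and Le Corff (2017) obtained time-uniform rates for nonparametric hidden Markov models with finitely many states. For general state spaces, Gassiat, Le Corff and Lehéricy (2020) proved identifiability and consistency. For scalar reflecting diffusions sampled without noise, Gobet, Hoffmann and Reiß (2004) found polynomial minimax rates.

For independent data, Gaussian deconvolution has the rate $(\ln n)^{-\beta/2}$ [Fan (1991)], which improves under compact support [Meister (2007)]. Wu and Yang (2020) estimate a compactly supported mixing law at the optimal Wasserstein rate
$$r_n=\frac{\ln\ln n}{\ln n}$$
by matching unbiased estimates of its moments. We borrow that idea as well.

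In this work we remove the periodicity and the restriction on $N_n$, and obtain almost sure bounds in total variation over all times. For constant diagonal $a$ and polynomial $h$, we show that our rates are optimal over Hölder classes. Two steps go beyond a combination of deconvolution and filter stability.

First, we match joint moments of consecutive observations. This gains a further factor $r_n^\gamma$ when the filter is applied to a function of smoothness $\gamma$.

Second, lower bounds for independent data do not apply to (1.1)–(1.2). The environment determines the transition law as well as the stationary law, and the transitions might reveal much more than the marginals. We construct two oscillating environments for which a large family of iterated integrals agree exactly, so that the laws of the entire observation records nearly agree. In the one-dimensional case of Theorem 1(c) this construction even gives the exact constant.

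Section 2 treats the estimation of the environment, and Section 3 the approximate filters. Section 4 contains the lower bounds. The results of Section 3 are proved in the Appendix.

## 2 Nonparametric estimation of the environment

Throughout, $a$ is measurable, symmetric and satisfies $\lambda^{-1}I\le a\le\lambda I$, the matrix $\sigma_2$ is positive definite, and $h:\overline D\to\mathbb R^d$ is bi-Lipschitz. Every one-to-one $C^1$ sensor with nonvanishing Jacobian on $\overline D$ is bi-Lipschitz.

Adding a constant to $W$ does not change (1.1). By an *environment* we therefore mean a function $W\in C(\overline D)$ for which $\mu_W=e^{-W}dx$ is a probability measure. The signal is the diffusion associated with the Dirichlet form
$$\mathcal E_W(u,v)=\frac12\int_D\nabla u^Ta\nabla v\,d\mu_W,\qquad u,v\in H^{1,2}(D),$$
on $L^2(\mu_W)$, started from $\mu_W$. We write $P_W,E_W$ for probability and expectation, and $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$.

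For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $[f]_\beta$ be the largest $(\beta-k)$-Hölder constant of the $k$th order partial derivatives of $f$. Put $\|f\|_{C^\beta}=\|f\|_\infty+[f]_\beta$. For fixed $L,M>0$, let $\mathcal F_\beta$ be the set of environments with $[W]_\beta\le L$ and $\|W\|_\infty\le M$. The modulus of continuity of $f$ is $\omega_f$.

**Theorem 1.** *Fix an integer $p\ge1$. There are $\mathcal Y_n$-measurable $C^\infty$ environments $\Theta_n$ with properties* (a) *and* (b).

(a) *For every environment $W$, $\|\Theta_n-W\|_\infty=O(\omega_W(r_n)+r_n)$, $P_W$-a.s.*

(b) *Let $0<\beta\le p$. Then $\|\Theta_n-W\|_\infty=O(r_n^\beta)$, $P_W$-a.s., for every $W\in\mathcal F_\beta$, and*
$$\sup_{W\in\mathcal F_\beta}E_W\|\Theta_n-W\|_\infty=O(r_n^\beta).$$

(c) *Suppose that $d=1$, $a$ is constant, $h$ is affine and $\beta$ is an integer. Then, with the infimum over all $\mathcal Y_n$-measurable estimators,*
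$$\lim_{n\to\infty}r_n^{-\beta}\inf_{\widehat W}\sup_{W\in\mathcal F_\beta}E_W\|\widehat W-W\|_\infty=\frac{\mathcal K_\beta L}{2^\beta},\qquad \mathcal K_\beta=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(\beta+1)}}{(2k+1)^{\beta+1}}.$$

The number $\mathcal K_\beta$ is Favard's constant. For Lipschitz environments the limit in (c) is $\pi L/4$, whatever the diffusivity, the noise level and the sampling period.

Below, $C$ and $c$ denote positive constants. They may depend on the known model, on fixed parameters such as $p,\beta,L$, and on a bound $M$ for the supremum norms of the environments involved. A sequence indexed by $m$ is *negligible* if it is $O(e^{-Bm})$ for every $B$.

We use the following standard facts. The semigroup $p_t^W$ has a symmetric continuous density $k_t^W(x,y)$ with respect to $\mu_W$, and
$$k_t^W(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad 0<t\le\varepsilon.\tag{2.1}$$
For some $\alpha_0\in(0,1)$ and for $t$ in any fixed compact subset of $(0,\infty)$,
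$$k_t^W\ge c,\qquad \|k_t^W(x,\cdot)\|_{C^{\alpha_0}}\le C,\qquad|\partial_t^lk_t^W|\le C_l\quad(l\ge0).\tag{2.2}$$
After reflection of the coefficients to a torus, these are the Nash–Moser–Aronson estimates for weighted operators with measurable coefficients [Saloff-Coste (1992), Sturm (1996)]. The last bound follows from (2.1) and the spectral theorem.

Our first lemma is a Lipschitz estimate for the kernel. For earlier stability results of this type, see Chen, Qian, Hu and Zheng (1998).

**Lemma 1.** *For environments $W,U$ bounded by $M$ and $t\in[\varepsilon/2,\varepsilon]$, we have $\|k_t^W-k_t^U\|_\infty\le C\|W-U\|_\infty$.*

**Proof.** Put $\delta=\|W-U\|_\infty$ and fix $x,y$. For $0<s\le t/2$ let
$$u_s=k_s^W(x,\cdot),\qquad v_s=k^U_{t-s}(y,\cdot),\qquad F(s)=\int u_sv_s\,d\mu_W.$$
Then $F(0+)=k_t^U(x,y)$ and
$$F'(s)=(\mathcal E_U-\mathcal E_W)(u_s,v_s)+\int u_s\,\partial_sv_s\,d(\mu_W-\mu_U).$$
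Hence $|F'(s)|\le C\delta(1+\int|\nabla u_s||\nabla v_s|\,dx)$.

Test the equation $\mathcal E_U(v_s,\varphi)=\int\varphi\,\partial_sv_s\,d\mu_U$ with $\varphi=\zeta^2(v_s-v_s(x_0))$, where $\zeta$ is a cutoff for the ball $B(x_0,\varrho)$. By (2.2),
$$\int_{B(x_0,\varrho)\cap D}|\nabla v_s|^2dx\le C\varrho^{d-2+2\alpha_0},\qquad x_0\in\overline D,\ \varrho\le\sqrt\varepsilon.$$
Summing (2.1) over a covering by balls of radius $\sqrt s$ gives $\int u_s|\nabla v_s|^2dx\le Cs^{\alpha_0-1}$.

The entropy $\int u_s\ln u_s\,d\mu_W$ lies between $0$ and $C(1+|\ln s|)$, and its derivative is $-\mathcal E_W(u_s,\ln u_s)$. Thus $\int_\varrho^{2\varrho}\!\int|\nabla u_s|^2/u_s\,dx\,ds\le C(1+|\ln\varrho|)$. By the Cauchy–Schwarz inequality,
$$\int_\varrho^{2\varrho}\!\!\int|\nabla u_s||\nabla v_s|\,dx\,ds\le C\varrho^{\alpha_0/2}(1+|\ln\varrho|)^{1/2}.$$
Summation over $\varrho=2^{-i}t$, $i\ge2$, yields
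$$\Big|k_t^U(x,y)-\int k^W_{t/2}(x,\cdot)\,k^U_{t/2}(y,\cdot)\,d\mu_W\Big|\le C\delta.$$
Now exchange $(W,x)$ and $(U,y)$. The two integrals differ only in their measures, hence by at most $C\delta$. ∎

For $m\ge3$ put
$$n_m=\lceil(m\ln m)^m\rceil,\qquad\tau_m=(\ln m)^{-m/4}.$$
Let $m(n)$ be the largest $m$ with $n_m\le n$. Then $m(n)r_n\to1$, and $\tau_m$ is negligible.

For a multi-index $\alpha\in\mathbb Z_+^{dm}$ with $|\alpha|\le m$, define
$$M_\alpha(W)=E_W\big[(h(X_{t_1}),\dots,h(X_{t_m}))^\alpha\big].$$
By Lemma 1 this is continuous in $W$. Let $F_\alpha(y)=E(y+iV')^\alpha$, where $V'$ is an independent copy of $(V_1,\dots,V_m)$. This is a real Hermite polynomial. Put
$$\widehat M_\alpha=\frac1{n_m-m+1}\sum_{j=0}^{n_m-m}F_\alpha(Y_{j+1},\dots,Y_{j+m}),$$
$$A_m(W)=\Big\{\max_{|\alpha|\le m}|\widehat M_\alpha-M_\alpha(W)|\le\tau_m\Big\}.$$

**Lemma 2.** *$P_W(A_m(W)^c)$ is negligible, uniformly in $\|W\|_\infty\le M$.*

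**Proof.** With $V=(V_1,\dots,V_m)$ we have $Ee^{u^T(V+iV')}=1$ for all $u$. Hence $EF_\alpha(z+V)=z^\alpha$, and $\widehat M_\alpha$ is unbiased. Jensen's and Hölder's inequalities bound $E_WF_\alpha(Y_1,\dots,Y_m)^2$ by the largest $2|\alpha|$th absolute moment of a coordinate of $(Y_1,\dots,Y_m)+iV'$. This is at most $(Cm)^m$.

Since $k_\varepsilon^W\ge c$, the operator $p^W_\varepsilon$ has norm at most $1-c$ on centered functions in $L^2(\mu_W)$. Two summands of $\widehat M_\alpha$ at lag $s\ge m$ therefore have correlation at most $(1-c)^{s-m+1}$ in absolute value. So $\operatorname{Var}\widehat M_\alpha\le Cm(Cm)^m/n_m$.

There are at most $2^{(d+1)m}$ indices $\alpha$. Chebyshev's inequality gives $P_W(A_m(W)^c)\le C^m(\ln m)^{-m/2}$. ∎

Write $W\sim_mU$ if $\max_{|\alpha|\le m}|M_\alpha(W)-M_\alpha(U)|\le4\tau_m$. The set $h(D)$ is open, so it contains a cube. Expansion in Chebyshev polynomials on that cube shows that, for polynomials $Q$ on $\mathbb R^d$ of degree at most $m$,
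$$\text{the sum of the absolute coefficients of }Q\text{ is at most }C^m\|Q\circ h\|_\infty.\tag{2.3}$$

For odd $l$, let $S_l(s)=\sin(l\arcsin s)/(ls)$. This is an even polynomial of degree $l-1$. On $[-1,1]$ it satisfies $|S_l(s)|\le\min(1,1/|ls|)$, and $S_l(s)\ge2/\pi$ for $|s|\le1/l$.

We measure smoothness by the $K$-functional
$$N_m(f)=\inf_g\{\|f-g\|_\infty+m^{-p}\|g\|_{C^p}\}.$$
It is a norm with $m^{-p}\|f\|_\infty\le N_m(f)\le\|f\|_\infty$. Extension and mollification give the usual bounds
$$N_m(f)\le C\big(\omega_f(1/m)+m^{-p}\|f\|_\infty\big),\qquad N_m(f)\le Cm^{-\beta}\|f\|_{C^\beta}\quad(\beta\le p).\tag{2.4}$$

**Lemma 3.** *For large $m$, the relation $W\sim_mU$ implies*
$$\|e^{-W}-e^{-U}\|_\infty\le C\big(N_m(e^{-W})+N_m(e^{-U})\big).$$
*Neither $C$ nor the threshold for $m$ depends on a bound for $W$ or $U$.*

**Proof.** Let $l$ be the largest odd integer not exceeding $m/(2d+2)$. Let $R=\operatorname{diam}h(\overline D)$ and $J(z)=S_l(|z|/R)^{2d+2}$, a polynomial of degree at most $m$. Define
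$$Tf(x)=\frac{\int_DJ(h(x)-h(y))f(y)\,dy}{\int_DJ(h(x)-h(y))\,dy}.$$
As $h$ is bi-Lipschitz, the denominator is at least $cm^{-d}$, and $\int_DJ(h(x)-h(y))|x-y|\,dy\le Cm^{-d-1}$. By interpolation between $C^0$ and $C^p$,
$$\|g-Tg\|_\infty\le Cm^{-1}[g]_1\le\tfrac12\|g\|_\infty+Cm^{-p}\|g\|_{C^p}.$$
Since $T$ has norm one, it follows that $\|f-Tf\|_\infty\le\frac12\|f\|_\infty+CN_m(f)$. Hence $\|f\|_\infty\le2\|Tf\|_\infty+CN_m(f)$.

For $f=e^{-W}-e^{-U}$, the quantity $\|Tf\|_\infty$ is negligible by (2.3). It is absorbed because $N_m(e^{-W})\ge m^{-p}$. ∎

**Proof of Theorem 1(a), (b).** Enumerate the polynomials with rational coefficients, and add a constant to each to make it an environment. This gives a dense sequence $U_1,U_2,\dots$ of environments. Let $m=m(n)$. Call $U_i$ admissible if
$$\|U_i\|_\infty\le m\quad\text{and}\quad\max_{|\alpha|\le m}|M_\alpha(U_i)-\widehat M_\alpha|<2\tau_m.$$
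Let $\Theta_n$ be the first admissible $U_i$ for which $N_m(e^{-U_i})$ is less than twice its infimum over the admissible ones. Put $\Theta_n=0$ if none is admissible or if $n<n_3$.

On $A_m(W)$, with $m>\|W\|_\infty$, every $U_i$ close enough to $W$ is admissible. Thus $\Theta_n\sim_mW$ and $N_m(e^{-\Theta_n})\le2N_m(e^{-W})$. Since $N_m(e^{-W})\to0$ and $e^{-W}$ is bounded below, Lemma 3 gives, for large $m$,
$$\|\Theta_n-W\|_\infty\le CN_m(e^{-W})\quad\text{on }A_m(W).\tag{2.5}$$
This holds uniformly on $\mathcal F_\beta$. Off $A_m(W)$ the error is at most $m+M$. Both assertions now follow from (2.4), Lemma 2 and the Borel–Cantelli lemma in $m$. ∎

**Proof of the upper bound in Theorem 1(c).** After an affine change of the observations we may assume that $h(x)=x$. We claim that
$$\limsup_{m\to\infty}\ (2m)^\beta\sup\{\|W-U\|_\infty:\ W,U\in\mathcal F_\beta,\ W\sim_mU\}\le2\mathcal K_\beta L.\tag{2.6}$$

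Grant this for the moment. From a countable dense subset of $\mathcal F_\beta$, retain the elements whose moments all differ from the $\widehat M_\alpha$ by less than $2\tau_m$. Let $\widehat W$ be the mean of their pointwise supremum and infimum, or $0$ if none is retained. On $A_m(W)$, the closure of the retained set contains $W$. The error is then at most half the supremum in (2.6), and Lemma 2 gives the upper bound.

To prove (2.6), take $W_m\sim_mU_m$ in $\mathcal F_\beta$, and let $x_m$ maximize $|W_m-U_m|$. Put
$$g_m(s)=(2m)^\beta(W_m-U_m)\Big(x_m+\frac s{2m}\Big)$$
on $I_m=[-2mx_m,2m(1-x_m)]$, and $g_m=0$ elsewhere. Lemma 3 and (2.4), with $p=\beta$, show that the $g_m$ are uniformly bounded. Also $|g_m^{(\beta)}|\le2L$ on $I_m$, so they are uniformly Lipschitz there.

Any subsequence therefore has a further subsequence along which $W_m(x_m)$ converges, $I_m$ tends to a set $I_\infty$ which is $\mathbb R$ or a closed half-line, and $g_m\to g$ a.e. Here $g$ vanishes off $I_\infty$, is continuous with $|g^{(\beta)}|\le2L$ on $I_\infty$, and $g_m(0)\to g(0)$.

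Fix a small $\eta>0$ and $0\le\xi<(1-2\eta)/(1+2\eta)$. Let $t(x)=\arccos\frac{1-2x}{1+2\eta}$, so that $t'\ge2/(1+2\eta)$ on $[0,1]$. Take $k=\lfloor2m\xi/t'(x_m)\rfloor$ and an odd $l\sim\eta m$. For large $m$,
$$Q_m(x)=e^{-ikt(x_m)}\Big(\cos kt(x)+i\,\frac{\sin kt(x)\,\sin t(x)}{\sin t(x_m)}\Big)S_l(x-x_m)^2$$
is a polynomial in $x$ of degree at most $m$. On $I_m$, the function $Q_m(x_m+s/(2m))$ is bounded by $C_\eta/(1+s^2)$ and converges to $e^{i\xi s}\operatorname{sinc}^2(\eta s/2)$, where $\operatorname{sinc}u=\sin u/u$.

By (2.3), $\int Q_m(e^{-W_m}-e^{-U_m})\,dx$ is negligible. Multiplying by $(2m)^{\beta+1}$ and passing to the limit, we obtain
$$\int_{\mathbb R}g(s)\operatorname{sinc}^2(\eta s/2)\,e^{i\xi s}\,ds=0.$$
By conjugation the same holds for $-\xi$.

If $I_\infty$ is a half-line, then $g=0$. Indeed, the Fourier transform of a nonzero integrable function supported on a half-line cannot vanish on an interval.

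If $I_\infty=\mathbb R$, letting $\eta\to0$ shows that the spectrum of $g$ misses $(-1,1)$. For a bounded function with this property, the Bohr–Favard inequality [see Hörmander (1954)] states that $\|g\|_\infty\le\mathcal K_\beta\|g^{(\beta)}\|_\infty$. In both cases $|g(0)|\le2\mathcal K_\beta L$, which proves (2.6). ∎

The lower bound in (c) is proved in Section 4.

## 3 Approximate filters and their errors over long time intervals

Put
$$\varsigma_y(x)=\exp\{h(x)^T\sigma_2^{-1}y-\tfrac12h(x)^T\sigma_2^{-1}h(x)\}.$$
For any environment $U$, define $\Pi_0^U=\mu_U$ and
$$\langle\Pi_j^U,\phi\rangle=\frac{\langle\Pi_{j-1}^U,p^U_\varepsilon(\varsigma_{Y_j}\phi)\rangle}{\langle\Pi_{j-1}^U,p^U_\varepsilon\varsigma_{Y_j}\rangle}.$$
The optimal filter is $\Pi_j=\Pi_j^W$, and the approximate filter is $\Pi_j^n=\Pi_j^{\Theta_n}$. The diagonal filter $\Pi_j^j$ uses only the data available at time $t_j$.

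We write $\|\cdot\|$ for the total variation norm. For $\gamma>0$, let
$$\|\phi\|_{(\gamma)}=\|\phi\|_\infty+\sup_{k\ge1}k^\gamma\inf_{\deg Q\le k}\|\phi-Q\circ h\|_\infty,\qquad d_\gamma(\nu,\nu')=\sup_{\|\phi\|_{(\gamma)}\le1}|\langle\nu-\nu',\phi\rangle|.$$
Jackson's theorem gives $\|f\circ h\|_{(\gamma)}\le C\|f\|_{C^\gamma(\mathbb R^d)}$. Hence $\|\phi\|_{(\gamma)}\le C\|\phi\|_{C^\gamma}$ for $\gamma\le1$, and for all $\gamma$ if $h$ is smooth near $\overline D$. In particular, $d_1$ controls the Wasserstein distance.

**Theorem 2.** *Let $\Theta_n$ be the estimators constructed for Theorem 1(a), (b).*

(a) *For every environment $W$,*
$$\sup_{j\ge0}\|\Pi_j^n-\Pi_j\|=O(\omega_W(r_n)+r_n),\qquad P_W\text{-a.s.}$$

(b) *Let $0<\beta\le p$ and $\gamma>0$. The following bounds hold $P_W$-a.s. for each $W\in\mathcal F_\beta$, and also in expectation, uniformly on $\mathcal F_\beta$:*
$$\sup_{j\ge0}\|\Pi_j^n-\Pi_j\|=O(r_n^\beta),\tag{3.1}$$
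$$\sup_{N\ge1}\frac1N\sum_{j=1}^Nd_\gamma(\Pi_j^n,\Pi_j)^2=O(r_n^{2(\beta+\gamma)}),\tag{3.2}$$
$$\frac1n\sum_{j=1}^nd_\gamma(\Pi_j^j,\Pi_j)^2=O(r_n^{2(\beta+\gamma)}).\tag{3.3}$$

The theorem follows from a deterministic comparison, which is also needed in Section 4. For equivalent probability measures, Hilbert's metric $H(\nu,\nu')$ is the essential oscillation of $\ln(d\nu/d\nu')$. It satisfies $|\ln(d\nu/d\nu')|\le H(\nu,\nu')$. Put $\ell=\lfloor m^{1/4}\rfloor$, and call a time $j\ge1$ *$m$-regular* if $|Y_i|\le\ell$ whenever $\max(0,j-\ell)<i\le j$.

**Lemma 4.** *Let $W,U$ be environments bounded by $M$. There is $\kappa<1$, depending only on the model and $M$, such that the following hold for every observation sequence.*

(i) *Two filters for $W$ with different initial laws are within $H$-distance $C\kappa^j$ after $j\ge1$ steps.*

(ii) *$H(\Pi_j^W,\Pi_j^U)+\|\Pi_j^W-\Pi_j^U\|\le C\|W-U\|_\infty$ for all $j$.*

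(iii) *If $W\sim_mU$ and $j$ is $m$-regular, then*
$$d_\gamma(\Pi_j^W,\Pi_j^U)\le Cm^{-\gamma}\|W-U\|_\infty+C\kappa^\ell.$$

Lemma 4 and Theorem 2 are proved in the Appendix.

**Remark 1.** Part (a) gives the conclusion of Theorem 2 of Kouritzin, Sun and Xiong (2004) almost surely and for every sequence $N_n$. We do not use their identity (2.2), $p^W_tf=e^{W/2}p^0_t(e^{-W/2}f)$. Taking $f=1$ shows that it can hold only for constant $W$. Lemma 1 takes its place.

**Remark 2.** Their simulations use a Brownian bridge as the environment. By Lévy's modulus of continuity, part (a) gives the time-uniform rate $\ln\ln n/\sqrt{\ln n}$ for almost every such environment. We do not claim that this particular rate is optimal, and we do not address the cost of computing $\Theta_n$.

## 4 Lower bounds

All infima in this section are over $\mathcal Y_n$-measurable estimators.

**Theorem 3.** *Let $a$ be a constant diagonal matrix and let $\beta>0$.*

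(a) *If $h$ is polynomial, there is $c>0$ such that, for large $n$ and all $1\le j\le n$,*
$$\inf_{\widehat W}\sup_{W\in\mathcal F_\beta}E_W\|\widehat W-W\|_\infty\ge cr_n^\beta,\qquad\inf_{\widehat\Pi}\sup_{W\in\mathcal F_\beta}E_W\|\widehat\Pi-\Pi_j\|\ge cr_n^\beta.$$

(b) *If $h$ is polynomial and $\gamma>0$, there are $c>0$ and one function $\phi$ with $\|\phi\|_{(\gamma)}<\infty$ such that, for large $n$ and all $1\le N\le n$,*
$$\inf_{\hat\pi_1,\dots,\hat\pi_N}\sup_{W\in\mathcal F_\beta}E_W\frac1N\sum_{j=1}^N\big(\hat\pi_j-\langle\Pi_j,\phi\rangle\big)^2\ge cr_n^{2(\beta+\gamma)}.$$

(c) *If $h$ is real analytic near $\overline D$, the bounds in* (a) *hold with $1/\ln n$ in place of $r_n$.*

Thus a power of $\ln\ln n$ remains between our bounds for general analytic sensors. For other $a$ and $h$ we claim only the upper bounds.

We use Le Cam's two-point method [see Tsybakov (2009)]. Fix an integer $q\ge\beta$, a constant $c_0>0$, and a continuous even function $\Psi$ with $\Psi(\cdot+\pi)=-\Psi$. For a large integer $K$ put
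$$\delta=c_0K^{-\beta},\qquad\vartheta=Kt-\frac\pi2,\qquad\tilde w(t)=\delta\sin^{2q}t\;\Psi(\vartheta),\qquad x(t)=\frac{1-\cos t}2.$$
The function $\tilde w$ is odd on $[-\pi,\pi]$. Define $w$ on $[0,1]$ by $w(x(t))=\tilde w(t)$ for $0\le t\le\pi$, and let
$$W_\pm(x)=\pm w(x_1)+c_\pm,$$
where $c_\pm=O(\delta)$ are the normalizing constants. Objects associated with $W_\pm$ carry the label $\pm$. We have
$$\|W_+-W_-\|_\infty\ge\max w-\min w=(2+o(1))\,\delta\|\Psi\|_\infty.\tag{4.1}$$

The operator $d/dx=(2/\sin t)\,d/dt$ lowers the power of $\sin t$ by at most two. So if $1\le k\le q$ and $\Psi^{(k-1)}$ is Lipschitz, then
$$w^{(k)}=\delta(2K)^k\sin^{2q-k}t\;\Psi^{(k)}(\vartheta)+O(\delta K^{k-1}).\tag{4.2}$$

**Proposition 1.** *Let $a$ be constant and diagonal, and let $0<\eta<2$. Assume one of the following.*

(P) *$h$ is polynomial and $z=K^\theta$, where $0<\theta<\min\{1/(2\deg h),\ \beta/(2q)\}$.*

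(A) *$h$ is real analytic near $\overline D$, and $z>1$ is a constant sufficiently close to $1$.*

*Then, as $K\to\infty$, the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $W_+$ and $W_-$ tends to zero, uniformly in $n\le z^{(2-\eta)K}$.*

**Proof.** Put $\Lambda=K\ln^2K$. Then $z\sqrt\Lambda=o(K)$, and $e^{-c\Lambda}\le z^{-2K}$ for large $K$. The symbol $\Delta$ stands for a bound of the form $z^{-K}e^{o(K)}$, uniform in all other variables, which may change from line to line.

*Step 1. Iterated integrals.* A function $f\in C[-\pi,\pi]$ encodes two functions on $[0,1]$, namely $f^\pm(x(t))=f(\pm t)$ for $0\le t\le\pi$. In particular $\tilde w^\pm=\pm w$. The operator
$$If(t)=\frac12\int_0^tf(s)\sin s\,ds$$
satisfies $(If)^\pm(x)=\int_0^xf^\pm$.

For integers $0\le r<K$, let $\mathcal A_r$ be the closed linear span of the functions
$$\cos(k\vartheta+jt),\qquad k,j\in\mathbb Z,\ |j|\le r.$$
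For $r\ge K$ let $\mathcal A_r=C[-\pi,\pi]$. Then
$$\mathcal A_r\mathcal A_s\subset\mathcal A_{r+s},\qquad I\mathcal A_r\subset\mathcal A_{r+1}.\tag{4.3}$$

The first inclusion is the product formula for cosines. For the second we may assume that $r+1<K$. The product $\sin t\cos(k\vartheta+jt)$ is a combination of the functions $\sin(k\vartheta+j't)$ with $j'=j\pm1$. If $kK+j'\ne0$, a primitive is a multiple of $\cos(k\vartheta+j't)$, and the constants belong to $\mathcal A_0$. If $kK+j'=0$, then $|j'|<K$ forces $k=j'=0$, and the term vanishes. This proves (4.3).

Define
$$\|f\|_z=\inf\Big\{\sum_rz^r\|f_r\|_\infty:\ f=\sum_rf_r,\ f_r\in\mathcal A_r\Big\}.$$
By (4.3) this norm is submultiplicative. Using the volume of the simplex in the variable $x$, we also get
$$\|I(f_1I(f_2\cdots If_l))\|_z\le\frac{z^l}{l!}\prod_{i=1}^l\|f_i\|_z.\tag{4.4}$$
Elements of $\mathcal A_r$ with $r<K$ take the same value at $\pi$ and $-\pi$. Hence
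$$|f^+(1)-f^-(1)|\le2z^{-K}\|f\|_z.\tag{4.5}$$

By Fejér's theorem $\Psi(\vartheta)\in\mathcal A_0$, so $\tilde w\in\mathcal A_{2q}$. Thus $\|\tilde w\|_z\le C\delta z^{2q}\le C$ and $\|e^{\pm\tilde w}\|_z\le C$.

For $|y|\le\sqrt\Lambda$ and fixed $x'=(x_2,\dots,x_d)$, let $g(t)=\varsigma_y(x(t),x')$. Then
$$\|g\|_z\le e^{o(K)}.\tag{4.6}$$
In case (P) this follows from $\|x(\cdot)\|_z\le z$, which gives $\|g\|_z\le\exp\{C(\sqrt\Lambda\,z^{\deg h}+z^{2\deg h})\}$. In case (A), $g$ is even, periodic, holomorphic in a fixed strip, and bounded there by $e^{C\sqrt\Lambda}$. Its $j$th cosine coefficient is therefore at most $e^{C\sqrt\Lambda}z_0^{-j}$ for some fixed $z_0>1$. Since $\cos jt\in\mathcal A_j$, any $z\in(1,z_0)$ will do.

*Step 2. Spectral data.* For $0\le\nu\le2\Lambda$, solve
$$u_\nu=1-I(e^{\tilde w}v_\nu),\qquad v_\nu=\nu I(e^{-\tilde w}u_\nu)$$
by iteration. By (4.4),
$$\|u_\nu\|_z\le\sum_{l\ge0}\frac{\nu^l(Cz)^{2l}}{(2l)!}\le e^{o(K)},\qquad\|v_\nu\|_z\le e^{o(K)}.$$
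The function $u=u_\nu^\pm$ solves $-e^{\pm w}(e^{\mp w}u')'=\nu u$ with $u(0)=1$ and $u'(0)=0$. The Neumann eigenvalues $0=\nu_0^\pm<\nu_1^\pm<\cdots$ are the zeros of $\nu\mapsto v_\nu^\pm(1)$. For large $K$, the min–max principle gives
$$\pi^2k^2/2\le\nu_k^\pm\le2\pi^2k^2.\tag{4.7}$$

Put
$$\zeta^\pm(\nu)=u_\nu^\pm(1)+iv_\nu^\pm(1),\qquad\Gamma^\pm(\nu,\nu';g)=\int_0^1g^\pm u_\nu^\pm u_{\nu'}^\pm e^{\mp w}dx.$$
By (4.4)–(4.6), for $\nu,\nu'\in[0,2\Lambda]$,
$$|\zeta^+-\zeta^-|\le\Delta,\qquad|\Gamma^+-\Gamma^-|\le\Delta.\tag{4.8}$$
The second bound also holds with $g=1$.

We need three elementary bounds. The first order system for $(u_\nu^\pm,v_\nu^\pm/\sqrt\Lambda)$ has coefficients $O(\sqrt\Lambda)$, so Gronwall's inequality gives $e^{-o(K)}\le|\zeta^\pm|\le e^{o(K)}$. It also gives $u_\nu^\pm\ge1/2$ on $[0,c/\sqrt\Lambda]$, whence $\Gamma^\pm(\nu,\nu;1)\ge c/\sqrt\Lambda$. Finally, the series for $u_\nu$ gives $|\partial_\nu u_\nu^\pm|\le e^{o(K)}$.

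Let $\varphi^\pm(\nu)$ be the continuous argument of $\zeta^\pm(\nu)$ with $\varphi^\pm(0)=0$, that is, the Prüfer angle. The identity $(u\,\partial_\nu v-v\,\partial_\nu u)'=e^{\mp w}u^2$ gives
$$\partial_\nu\varphi^\pm=\frac{\Gamma^\pm(\nu,\nu;1)}{|\zeta^\pm|^2}\ge e^{-o(K)}.$$
Thus $\varphi^\pm(\nu_k^\pm)=k\pi$. By (4.8), $|\zeta^+/\zeta^--1|\le\Delta$ throughout $[0,2\Lambda]$, so by continuity $|\varphi^+-\varphi^-|\le\Delta$ there. Consequently
$$|\nu_k^+-\nu_k^-|\le\Delta\qquad\text{for }k\le\sqrt\Lambda/\pi.\tag{4.9}$$

*Step 3. One observation.* Consider the self-adjoint operators $G^\pm(y)=p^\pm_{\varepsilon/2}\,\varsigma_y\,p^\pm_{\varepsilon/2}$. Identify both spaces $L^2(\mu_\pm)$ with $\ell^2\otimes L^2((0,1)^{d-1})$ by means of the normalized eigenfunctions in $x_1$. The constant function $1$ becomes the same vector in both cases. We claim that
$$\|G^+(y)-G^-(y)\|_{\rm op}\le\Delta,\qquad|y|\le\sqrt\Lambda.\tag{4.10}$$

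Since $a$ is constant and diagonal, the semigroups are tensor products. Their factors in $x'$ are the same contraction. So it suffices to fix $x'$ and compare the two matrices with entries
$$e^{-a_{11}\varepsilon(\nu_k^\pm+\nu_l^\pm)/4}\,\frac{\Gamma^\pm(\nu_k^\pm,\nu_l^\pm;g)}{\Gamma^\pm(\nu_k^\pm,\nu_k^\pm;1)^{1/2}\,\Gamma^\pm(\nu_l^\pm,\nu_l^\pm;1)^{1/2}}.$$
For $k,l\le\sqrt\Lambda/\pi$, the entries differ by at most $\Delta$, by (4.8), (4.9) and the elementary bounds. There are $O(\Lambda)$ such entries. By (4.7), deleting all other rows and columns changes each operator by at most $2e^{-c\Lambda}\|g\|_\infty\le\Delta$. This proves (4.10).

*Step 4. The whole record.* With respect to $N(0,\sigma_2)^{\otimes j}$, the density of $(Y_1,\dots,Y_j)$ is
$$\mathcal L^\pm(y_{1:j})=\langle1,G^\pm(y_1)\cdots G^\pm(y_j)1\rangle,$$
with the value $1$ for an empty string. It is unchanged when the string is reversed. Positivity and (2.2) give
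$$\|G^\pm(y_1)\cdots G^\pm(y_j)1\|_2\le C\mathcal L^\pm(y_{1:j}),\qquad\mathcal L^\pm(y_{1:i})\,\mathcal L^\pm(y_{i+1:j})\le C\mathcal L^\pm(y_{1:j}).$$

Suppose that all $|y_i|\le\sqrt\Lambda$, so that $\mathcal L^-(y_i)\ge e^{-o(K)}$. Let $R_j=\mathcal L^+(y_{1:j})/\mathcal L^-(y_{1:j})$. Telescoping the operator product and using (4.10), we get
$$|\mathcal L^+-\mathcal L^-|(y_{1:j})\le\Delta\sum_{i=1}^j\mathcal L^+(y_{1:i-1})\,\mathcal L^-(y_{i+1:j})\le\Delta\,\mathcal L^-(y_{1:j})\sum_{i=1}^jR_{i-1}.$$
Induction gives $|R_j-1|\le(1+\Delta)^j-1$. For $j\le K^2$ this is again of the form $\Delta$.

The conditional density of $Y_j$ given the past is
$$f_j^\pm=\mathcal L^\pm(y_{1:j})/\mathcal L^\pm(y_{1:j-1})=\langle\Pi^\pm_{j-1},p^\pm_\varepsilon\varsigma_{y_j}\rangle.$$
By Lemma 4(i), keeping only the last $K^2$ observations changes it by a factor $1+O(\kappa^{K^2})$. Hence $|f_j^+/f_j^--1|\le\Delta$ for every $j$, provided all $|y_i|\le\sqrt\Lambda$.

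Under either law, the conditional probability that $|Y_j|>\sqrt\Lambda$ is at most $e^{-c\Lambda}$. The identity $2\sqrt{uv}=u+v-(\sqrt u-\sqrt v)^2$ then shows that the integral of $(f_j^+f_j^-)^{1/2}$ over $|y_j|\le\sqrt\Lambda$ is at least $1-\Delta^2$. Integrating successively in $y_n,\dots,y_1$, we find that the Hellinger affinity of the two laws is at least $(1-\Delta^2)^n$. This tends to $1$ uniformly in $n\le z^{(2-\eta)K}$. ∎

For nonnegative $\mathcal Y_n$-measurable losses $Z_\pm$ we shall use
$$E_+Z_++E_-Z_-\ge\int(Z_++Z_-)\,d(P_+\wedge P_-),\tag{4.11}$$
where $P_\pm$ are restricted to $\mathcal Y_n$. In the setting of Proposition 1, the mass of $P_+\wedge P_-$ tends to $1$.

**Proof of the lower bound in Theorem 1(c).** Take $q=\beta$. Let $\Psi$ be an even translate of the $\beta$th periodic mean-zero primitive of $\operatorname{sgn}\sin$. This Euler spline satisfies $\Psi(\cdot+\pi)=-\Psi$, $|\Psi^{(\beta)}|=1$ a.e. and $\|\Psi\|_\infty=\mathcal K_\beta$ [see DeVore and Lorentz (1993)].

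Fix $s>1$, and put $c_0=L/(2^\beta s)$ and $K=\lceil s/r_n\rceil$. By (4.2), $W_\pm\in\mathcal F_\beta$ for large $n$. Since $K\ln K\sim s\ln n$, Proposition 1 applies once $\theta<1/2$ and $\eta>0$ are chosen with $\theta(2-\eta)s>1$. By (4.1) and (4.11), the minimax risk is at least
$$(1-o(1))\,\delta\mathcal K_\beta=(1-o(1))\,s^{-\beta-1}\mathcal K_\beta L\,(r_n/2)^\beta.$$
Now let $s\downarrow1$. ∎

**Proof of Theorem 3.** Take $\Psi=\cos$ and $q>\beta$. For part (b), take also $q>\gamma$. Then $w=\delta\chi_K$, where $\chi_K(x(t))=\sin^{2q}t\,\sin Kt$. We regard $\chi_K$ as a function of $x_1$. By (4.2) and interpolation, $\|\chi_K\|_{C^s}\le CK^s$ for $0<s\le q$. Fix $c_0$ so small that $W_\pm\in\mathcal F_\beta$ for large $K$.

Choose $R$ so that $|Y_j|\le R$ has probability at least $3/4$ in every environment. We first show that, for large $K$ and all $j\ge1$,
$$|\langle\Pi_j^+-\Pi_j^-,\chi_K\rangle|\ge c\delta\qquad\text{whenever }|Y_j|\le R.\tag{4.12}$$

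The kernel $\bar k_s^\pm$ of the first coordinate satisfies
$$\partial_x\bar k_s^\pm(x_0,x)=\frac2{a_{11}}e^{\pm w(x)}\int_0^x\partial_s\bar k_s^\pm(x_0,u)\,e^{\mp w(u)}du.$$
Lemma 1, (2.2) and interpolation in $s\in[\varepsilon/2,\varepsilon]$ give
$$|\partial_s(\bar k_s^+-\bar k_s^-)|\le C\delta^{1-1/q}=o(K\delta).$$
Thus the derivatives $\partial_x\bar k_\varepsilon^\pm$ are bounded and differ by $o(K\delta)$.

The density of $\Pi_j^\pm$ is proportional to $e^{\mp w}\varsigma_{Y_j}\int k_\varepsilon^\pm(x_0,\cdot)\,\Pi_{j-1}^\pm(dx_0)$. Using the product form of $k^\pm_\varepsilon$, (2.2), Lemma 1 and Lemma 4(ii), we conclude that
$$\ln\frac{d\Pi_j^+}{d\Pi_j^-}=-2\delta\chi_K+\psi,\qquad\|\psi\|_\infty\le C\delta,\qquad\|\partial_1\psi\|_\infty=o(K\delta).$$
When $|Y_j|\le R$, the density $\rho$ of $\Pi_j^-$ satisfies $c\le\rho\le C$ and $|\partial_1\rho|\le C$. The primitive $\int_0^{x_1}\chi_K$ is $O(1/K)$, so integration by parts gives $\int\chi_K\psi\rho\,dx=o(\delta)$. Therefore
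$$\langle\Pi_j^+-\Pi_j^-,\chi_K\rangle=-2\delta\int\chi_K^2\rho\,dx+o(\delta).$$
Since $\int\chi_K^2\,dx$ has a positive limit, (4.12) follows.

Apply Proposition 1 with $\eta=1$ and the least $K$ for which $z^K\ge n$. Then $K\asymp1/r_n$ in case (P), and $K\asymp\ln n$ in case (A). Parts (a) and (c) follow from (4.1), (4.11) and (4.12).

For (b), let $b\ge2$ be an integer to be chosen, and put
$$\phi=\sum_{i\ge1}b^{-i\gamma}\chi_{b^i}.$$
Since $\|\chi_K\|_{(q)}\le CK^q$, the error of approximating $\phi$ by polynomials in $h$ of degree $k$ is at most $C\sum_ib^{-i\gamma}\min\{1,(b^i/k)^q\}\le Ck^{-\gamma}$. So $\|\phi\|_{(\gamma)}<\infty$.

Now let $K$ be the least power of $b$ with $K^{\theta K}\ge n$, and put $m=\lfloor\theta K/2\rfloor$. Then $n_m\le K^{\theta K}$. By Lemma 2 and Proposition 1, the events $A_m(W_+)$ and $A_m(W_-)$ intersect for large $K$. Hence $W_+\sim_mW_-$.

Split the series as $\phi=\phi_<+K^{-\gamma}\chi_K+\phi_>$. With constants independent of $b$,
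$$\|\phi_<\|_{(q)}\le C(K/b)^{q-\gamma},\qquad\|\phi_>\|_\infty\le C(bK)^{-\gamma}.$$
Suppose that $j$ is $m$-regular and $|Y_j|\le R$. Apply Lemma 4(iii), with exponent $q$, to $\phi_<$, and Lemma 4(ii) to $\phi_>$. Together with (4.12) this gives, for large $K$,
$$|\langle\Pi_j^+-\Pi_j^-,\phi\rangle|\ge\delta K^{-\gamma}\big(c-Cb^{\gamma-q}-Cb^{-\gamma}\big).$$
Fix $b$ so that the bracket is positive. Then $K\asymp1/r_n$. The event just considered has $P_+\wedge P_-$ measure at least $1/2$ for large $n$, uniformly in $j\le n$. Apply (4.11) to the squared errors and average over $j\le N$. ∎

## Appendix: Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Since $c\le k_\varepsilon^W\le C$, any two probability measures satisfy $H(\nu p_\varepsilon^W,\nu'p_\varepsilon^W)\le C$. Birkhoff's (1957) theorem states that a positive linear map whose image has finite $H$-diameter $D_0$ contracts $H$ by the factor $\tanh(D_0/4)$. This supplies $\kappa<1$. Multiplication by $\varsigma_y$ and normalization leave $H$ unchanged, which proves (i).

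By Lemma 1 and (2.2), $H(\nu p_\varepsilon^W,\nu p_\varepsilon^U)\le C\|W-U\|_\infty$ for every $\nu$. Therefore
$$H(\Pi_j^W,\Pi_j^U)\le\kappa H(\Pi_{j-1}^W,\Pi_{j-1}^U)+C\|W-U\|_\infty.$$
As $H(\mu_W,\mu_U)\le2\|W-U\|_\infty$ and $\|\nu-\nu'\|\le e^{H(\nu,\nu')}-1$, we obtain (ii).

For (iii), let $\|\phi\|_{(\gamma)}\le1$. Choose $Q$ of degree at most $m/2$ with $\|\phi-Q\circ h\|_\infty\le Cm^{-\gamma}$. By (ii), it remains to treat $Q\circ h$, which is bounded by $C$.

Let $l=\min(j,\ell)$. By (i), at a cost $C\kappa^\ell$ we may restart each filter from its stationary law at time $j-l$. Denote the last $l$ observed values by $y_1,\dots,y_l$. The restarted filter for $W$, applied to $Q\circ h$, equals
$$\frac{E_W[Q(Z_l)e^{S(Z)}]}{E_W[e^{S(Z)}]},\qquad Z_i=h(X_{t_i}),\quad S(Z)=\sum_{i=1}^l\big(Z_i^T\sigma_2^{-1}y_i-\tfrac12Z_i^T\sigma_2^{-1}Z_i\big),\tag{A.1}$$
where the $y_i$ are held fixed. Because $j$ is $m$-regular, both $|S(Z)|$ and the sum of the absolute coefficients of $S$ are at most $C\ell^2\le C\sqrt m$.

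Replace $e^S$ by $\sum_{k\le m/4}S^k/k!$. The error is negligible. The two integrands in (A.1) become polynomials of degree at most $m$, and by (2.3) the sums of their absolute coefficients are at most $C^m$.

Since $W\sim_mU$, the numerators of (A.1) for $W$ and $U$ differ negligibly, and so do the denominators. The denominators are at least $e^{-C\sqrt m}$ and the ratios are bounded. Hence the ratios differ negligibly, which proves (iii). ∎

**Proof of Theorem 2.** Let $m=m(n)$ be large. On $A_m(W)$ we have $\Theta_n\sim_mW$ and, by (2.5), $\|\Theta_n\|_\infty\le\|W\|_\infty+1$. Part (a) and (3.1) follow from Lemma 4(ii), (2.4), (2.5) and Lemma 2.

For $W\in\mathcal F_\beta$, Lemma 4(iii) gives, for all $j\ge1$,
$$d_\gamma(\Pi_j^n,\Pi_j)^2\le Cm^{-2(\beta+\gamma)}+4\cdot\mathbf 1_{A_m(W)^c}+4\cdot\mathbf 1\{j\text{ is not }m\text{-regular}\}.\tag{A.2}$$
Let $\Xi=\sup_NN^{-1}\sum_{i\le N}e^{|V_i|}$. The $L^2$ maximal ergodic inequality shows that $E\,\Xi<\infty$. Each $i$ with $|Y_i|>\ell$ makes at most $\ell$ times irregular, and $h$ is bounded. Hence
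$$\sup_N\frac1N\,\#\{j\le N:\ j\text{ is not }m\text{-regular}\}\le C\ell e^{-\ell}\,\Xi.\tag{A.3}$$
The factor $\ell e^{-\ell}$ decays faster than every power of $m$. So (A.2), (A.3) and Lemma 2 give (3.2), almost surely and in expectation.

In (3.3), the terms with $j\le\sqrt n$ contribute at most $4/\sqrt n$. For the other terms, $m(n)/3\le m(j)\le m(n)$ when $n$ is large. By (A.2) and (A.3), they contribute at most
$$Cr_n^{2(\beta+\gamma)}+C\sum_{m(n)/3\le m\le m(n)}\Big(\mathbf 1_{A_m(W)^c}+m^{1/4}e^{-m^{1/4}}\,\Xi\Big).$$
By Lemma 2 this is $O(r_n^{2(\beta+\gamma)})$, almost surely and in expectation, uniformly on $\mathcal F_\beta$ in the latter case. ∎
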